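# Smoothed Spectral Cropping: Every Percentile Cut Is Small on Planar Graphs and Three-Dimensional Meshes

Claude

*Autonomous unpublished manuscript*

## Abstract

Spectral cropping builds a view of a graph from the nodes whose low Laplacian eigenvector entries lie between prescribed percentiles. It is modelled on the image crop, which leaves almost every retained neighbourhood intact. The known worst case is very different: on a planar graph of degree three, the median cut of the Fiedler vector can sever a constant fraction of the edges. We show that a little noise removes all such examples. Add independent Gaussian noise of size $\sigma$ to the edge weights of any connected bounded-degree planar graph on $n$ nodes. With high probability, every threshold of any fixed low eigenvector then cuts $\tilde O(\sigma^{-1/2}n^{7/8})$ edges. No spectral gap is assumed. If the graph has only polylogarithmically many low eigenvalues, the bound improves to $\tilde O(\sigma^{-1/2}n^{3/4})$, which is sharp in both $n$ and $\sigma$. For three-dimensional meshes the corresponding exponents are $35/36$ and $11/12$, and the second is again sharp. In dimension four, cuts of nearly linear size survive the noise.

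## 1 Introduction

Cropping an image changes its extent but preserves its local content, because few retained pixels lie near the new border. Ghose et al. (2023) carried this augmentation over to graph contrastive learning. They treat the second and third Laplacian eigenvectors as coordinates and keep, for example, the nodes between the 20th and 80th percentiles of each. They support the construction on grids, where it recovers the image crop, and on a dense two-block stochastic block model. Their wider goal is an augmentation that preserves structure across many kinds of graphs.

This requires the crop to have a small boundary. Cheeger's inequality does not provide one. It says that *some* threshold gives a sparse cut, whereas a crop uses *prescribed* percentiles. Guattery and Miller (1998) found planar graphs of degree three that can be bisected by removing two edges, but whose median Fiedler cut has $\Theta(n)$ edges. The positive theory, starting with Spielman and Teng (2007), has therefore concerned the best threshold, with no control of balance.

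We prove that prescribed percentiles work on the planar graphs and the two- and three-dimensional meshes of that theory, once the edge weights are slightly perturbed.

**Table 1:** Cuts obtained from one eigenvector of a bounded-degree planar graph. Logarithmic factors are omitted.

| Source | Threshold | Guarantee |
|---|---|---|
| Spielman and Teng | best one, balance uncontrolled | cut ratio at most $n^{-1/2}$ |
| Guattery and Miller | median | can cut order $n$ edges |
| Theorem 1 | all thresholds | at most $\sigma^{-1/2}n^{7/8}$ edges |
| Theorem 1, few low eigenvalues | all thresholds | at most $\sigma^{-1/2}n^{3/4}$ edges |
| Theorem 2, few low eigenvalues | median | can cut $\min\{n,\sigma^{-1/2}n^{3/4}\}$ edges |

**Contributions.** We give *(i) a smoothed bound for all percentile cuts*, *(ii) a structure-preservation guarantee for the spectral crop*, and *(iii) lower bounds that identify the critical dimension*. *First*, noise of size $1/\log n$, or even a small negative power of $n$, makes every threshold cut polynomially sublinear in dimensions two and three. This includes classical spectral bisection. *Second*, a message-passing encoder consequently computes the same state in the crop as in the full graph at almost every retained node. *Third*, the exponents $3/4$ and $11/12$ are attained, and no polynomial saving is possible in dimension four.

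## 2 Related Work

**Spectral partitioning.** Spielman and Teng (2007) bound the second eigenvalue of planar graphs and meshes. Biswal et al. (2010), Kelner et al. (2011), and Kolbe and Spalding-Jamieson (2026) treat further graph classes and higher eigenvalues. Kwok et al. (2013) improve the analysis of the best threshold. To obtain a prescribed balance from these results, one repeatedly removes a piece and computes a new eigenvector. Gunluk and Oliveira (2026) extend the negative results of Guattery and Miller to sweeps over a whole eigenbasis.

**Perturbed Laplacians.** Poignard et al. (2018) show that generic edge weights give a simple spectrum and eigenvectors without zeros. Pineda Montoya et al. (2026) show that the entries are also generically distinct. Neither statement bounds a cut. Peng and Yoshida (2020) and Acharya et al. (2026) give gap conditions under which noise changes a spectral partition little. We need the opposite effect, since a bad ordering must be changed substantially.

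**Positioning our work.** We use smoothed analysis in the sense of Spielman and Teng (2004). To our knowledge, no smoothed bound on a prescribed percentile cut was known for these graph classes. Several ingredients are borrowed. Our test functions combine the annuli of Grigor'yan et al. (2004) with the packing argument of Spielman and Teng (2007). Lemma 3 is an integrated form of Lemma 7 of Kane (2012), with the same proof. The gap estimate uses the interlacing idea behind Minami's (1996) estimate. The concentration step in the lower bound is in the spirit of Gloria and Otto (2011). The main new ingredients are Lemmas 2, 4 and 5 and the examples.

## 3 Spectral Cropping on Meshes

Let $G=(V,E)$ be a connected graph with $n$ nodes and maximum degree at most $\Delta$. We call $G$ a **$d$-dimensional mesh** if there are closed balls $B(p_x,r_x)\subset\mathbb R^d$, with $r_x>0$ for $x\in V$, such that no point lies in more than $\Delta$ balls and

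$$|p_x-p_y|\le \max(r_x,r_y)+\Delta\min(r_x,r_y)\qquad\text{for all }xy\in E.$$

Every bounded-degree planar graph is a two-dimensional mesh, by Koebe's circle packing theorem. Nearest-neighbour graphs and well-shaped finite element meshes in $\mathbb R^d$ are $d$-dimensional meshes (Miller et al., 1997, 1998).

Orient the edges arbitrarily. For $e=xy$, write $\chi_e=\delta_x-\delta_y$ and $\nabla f(e)=f(x)-f(y)$. Edge weights $w$ define the Laplacian $L=\sum_e w_e\chi_e\chi_e^T$. Fix a diagonal matrix $M$ with entries $m_x\in[1,\Delta]$, and consider

$$L\phi_j=\lambda_jM\phi_j,\qquad \lambda_1\le\dots\le\lambda_n,\qquad \phi_i^TM\phi_j=\delta_{ij}.$$

Taking $M=I$ gives the ordinary Laplacian. Taking the degree matrix of $G$ gives the random-walk normalization.

A **spectral crop** is a set $\{x: t_1\le\phi_2(x)\le t_2,\ t_3\le\phi_3(x)\le t_4\}$. For a fixed index $k$, define

$$F_t=\{xy\in E:\ \phi_k(y)\le t\le\phi_k(x)\text{ for some order of the endpoints}\},\qquad W_k=\max_t|F_t|.$$

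The width $W_k$ bounds every percentile cut of $\phi_k$, however ties are broken. Every crop has at most $2W_2+2W_3$ boundary edges.

## 4 Smoothed Spectral Cropping Framework

### 4.1 Cropping with perturbed weights

We compute the eigenvectors with weights

$$w_e=1+\sigma\xi_e,\qquad \xi_e\ \text{independent standard Gaussians}.$$

The noise serves only to select the nodes. Cuts and crops are taken in the original graph.

Let $\mu_1\le\dots\le\mu_n$ be the eigenvalues for $\sigma=0$. The number of low eigenvalues is

$$K=\#\{j:\ \mu_j\le\mu_k\log^2n\}.$$

For example, $K$ is polylogarithmic on grids of bounded aspect ratio.

### 4.2 Theoretical analysis

**Theorem 1.** *Fix $d\in\{2,3\}$, $\Delta$ and $k\ge2$. Let $G$ be a $d$-dimensional mesh and let $0<\sigma\le1/\log n$. With probability $1-O(1/n)$,*

$$W_k\le C\,\sigma^{-1/2}\,n\,(K/n)^{\frac1d-\frac14}\log^2n,$$

*where $C$ depends only on $d,\Delta,k$. Moreover $K\le Cn^{1-1/d}\log n$ always holds. In particular, with the same probability,*

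$$W_k\le C\sigma^{-1/2}n^{7/8}\log^3n\quad(d=2),\qquad W_k\le C\sigma^{-1/2}n^{35/36}\log^3n\quad(d=3).$$

**Corollary 1.** *Let $G$ be planar and $\sigma=1/\log n$. With probability $1-O(1/n)$, the following holds for all spectral crops and all $r\ge1$. All but $C\Delta^rn^{7/8}\log^3n$ retained nodes keep their entire $r$-hop neighbourhood. At these nodes, an $r$-layer message-passing network with inherited input features computes the same state in the crop as in $G$. The same holds for three-dimensional meshes with exponent $35/36$.*

Dropping a constant fraction of the nodes independently, by comparison, damages a constant fraction of the remaining neighbourhoods.

**Theorem 2.** *Let $d\in\{2,3,4\}$, $M=I$ and $k=2$. There are constants $\Delta,C$ with the following property. For every large power of two $q$ and every $0<\sigma\le(\log q)^{-C}$, there is a $d$-dimensional mesh with $q^d\le n\le q^d\log^Cq$ and $K\le\log^Cn$ on which, with probability $1-O(1/n)$, the sign cut of $\phi_2$ has at least*

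$$\min\{n,\ \sigma^{-1/2}n^{\frac54-\frac1d}\}\big/\log^Cn$$

*edges. For $d=2$ the graph is planar, and the same bound holds for the median cut.*

Thus Theorem 1 is sharp up to logarithms when $K$ is polylogarithmic. For $d=4$ the cut has $n/\log^Cn$ edges, although four-dimensional meshes have separators of size $O(n^{3/4})$.

The idea behind Theorem 1 is as follows. Suppose that $s$ edges of a planar graph cross one level, each with increment about $\gamma$. They carry a current of about $s\gamma$. Following this current back to its sources shows that the noise moves their endpoint values by about $\sigma s\gamma/\sqrt n$. Among $n$ candidate nodes, only about $n^{3/2}/(\sigma s)$ should then land within $\gamma$ of one level, which suggests $s^2\le n^{3/2}/\sigma$. The proof makes this precise by approximating the eigenvector with one of $n^{O(K)}$ low-degree polynomials in the noise.

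## 5 Conclusion

On planar graphs and on meshes of dimension at most three, percentile cuts of linear size disappear under slight noise. A single perturbed eigenvector gives a sublinear cut at every balance, so the spectral crop preserves local structure as the image crop does. The main remaining question is whether the planar exponent $3/4$ holds without any condition on $K$.

---

# Supplementary Materials

## List of contents

- Section A states the limitations.
- Section B proves four general lemmas.
- Section C proves Theorem 1 and Corollary 1.
- Section D proves Theorem 2.

## A Limitations

For unrestricted planar graphs we locate the exponent only between $3/4$ and $7/8$. The examples in dimensions three and four use overlapping balls, and we do not claim that they are finite element meshes.

The matrix $M$ is not perturbed. Eigenvectors of the symmetric normalization $M^{-1/2}LM^{-1/2}$ must be multiplied by $M^{-1/2}$ before thresholding.

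Some geometric hypothesis is necessary, since an expander has no small balanced cut. The results are asymptotic and concern preserved structure. We make no claim about downstream accuracy.

## B Lemmas underlying the upper bound

**Conventions.** In Sections B and C, the constants $c,C$ depend only on $d,\Delta,k$, and $n$ is large. We assume $\sigma\ge n^{-1/2}$, since otherwise the bound on $W_k$ is trivial. Write

$$\phi=\phi_k,\qquad\lambda=\lambda_k,\qquad\mu=\mu_k,\qquad L_\lambda=L-\lambda M.$$

Products of functions are pointwise.

Let $\Omega$ be the event that all weights lie in $[3/4,5/4]$. Its complement has probability at most $\Delta ne^{-(\log n)^2/32}$. On $\Omega$ we have $\frac34\mu_j\le\lambda_j\le\frac54\mu_j$ and $\lambda\ge cn^{-2}$.

If $\lambda$ is simple, put $R=\sum_{j\ne k}\phi_j\phi_j^T/(\lambda_j-\lambda)$. First-order perturbation theory for simple eigenvalues gives

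$$\frac{\partial\lambda_j}{\partial w_e}=\nabla\phi_j(e)^2,\qquad \frac{\partial\phi}{\partial w_e}=-\nabla\phi(e)\,R\chi_e,\qquad L_\lambda R\delta_x=\delta_x-\phi(x)M\phi.\tag{1}$$

### B.1 Test functions

**Lemma 1.** *Let $S\subset V$ and $1\le r\le c|S|$. There are disjointly supported functions $\psi_1,\dots,\psi_r:V\to[0,1]$, each equal to $1$ on at least $c|S|/r$ nodes of $S$, such that*

$$\sum_e\nabla\psi(e)^2\le Cr^{2/d}n^{1-2/d}\qquad\text{whenever }\psi=\sum_i a_i\psi_i,\ |a_i|\le1.$$

*Moreover $\mu\le Cn^{-2/d}$ and $K\le Cn^{1-1/d}\log n$.*

**Proof.** Moving the centres slightly and increasing $\Delta$ by one, we may assume that they are distinct. Let $\delta$ be their minimum distance. Let $\nu$ spread unit mass uniformly on each small ball $B(p_x,\delta/100)$ with $x\in S$.

Grigor'yan et al. (2004) prove that any finite non-atomic Borel measure $\nu$ on $\mathbb R^d$ admits $r$ annuli $\{\alpha_i\le|z-z_i|<\beta_i\}$, each of mass at least $c_d\nu(\mathbb R^d)/r$, whose doubles $\{\alpha_i/2\le|z-z_i|<2\beta_i\}$ are disjoint. Here each annulus has mass at least $4$. It therefore meets two small balls, so $\beta_i\ge\delta/3$.

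Let $\psi_i(x)$ be the piecewise linear function of $|p_x-z_i|$ that equals $1$ on $[3\alpha_i/4,3\beta_i/2]$ and vanishes outside $(\alpha_i/2,2\beta_i)$. If $\alpha_i=0$, omit the inner cutoff. If a small ball meets the annulus and $\psi_i<1$ at its centre, then $\alpha_i<\delta/25$ and that centre is within $\delta/25$ of $z_i$. At most one centre is so close. This gives the required number of nodes.

Each $\psi_i$ is a difference of at most two cutoffs $\eta$, where $0\le\eta\le1$ is $(4/\rho)$-Lipschitz and supported in some ball $B(z,\rho)$. An edge $xy$ with $\nabla\eta\neq0$ has an endpoint, say $x$, with $p_x\in B(z,\rho)$. Charge the edge to $x$ if $r_x\ge\min(\rho,r_y)$, and to $y$ otherwise. The charged node $v$ satisfies $|\nabla\eta|\le C\min(r_v,\rho)/\rho$, and its ball meets $B(z,(1+\Delta)\rho)$. That ball covers volume at least $c\min(r_v,\rho)^d$ of $B(z,(3+\Delta)\rho)$. Bounded overlap and bounded degree give $\sum_e|\nabla\eta|^d\le C$.

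An edge meets at most two supports, so $\sum_e|\nabla\psi|^d\le Cr$. Hölder's inequality gives the energy bound. Taking $S=V$ and $r=k$ in the min–max principle gives $\mu\le Cn^{-2/d}$.

Finally, for $1\le q\le n$, a spanning tree splits into at most $n/q$ connected pieces of size at most $Cq$. Each piece has spectral gap at least $c/q^2$. Hence at most $n/q$ of the $\mu_j$ lie below $c/q^2$. Take $q$ to be a small constant multiple of $1/(\sqrt\mu\log n)$. ∎

### B.2 A sensitivity inequality

Write $|f|_1=\sum_xm_x|f(x)|$. Let $e^+$ be an endpoint of $e$ at which $\phi$ is largest.

**Lemma 2.** *Assume $\Omega$. Let $t\in\mathbb R$ and $g:V\to\mathbb R$. Suppose that $u=(\phi-t)g$ is $M$-orthogonal to $\phi_1,\dots,\phi_K$. Then*

$$\sum_{e\in F_t}|\nabla\phi(e)|\,|g(e^+)|+\lambda|t|\,|g|_1\le CZ,\qquad Z:=\sum_e|\nabla\phi(e)\nabla g(e)|+|(\phi-t)L_\lambda g|_1.$$

**Proof.** Put $\Gamma(x)=\sum_{e\ni x}w_e\nabla\phi(e)\nabla g(e)$. The product rule $Lu=gL\phi+(\phi-t)Lg-\Gamma$ gives

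$$Lu=2\lambda Mu+\lambda tMg+(\phi-t)L_\lambda g-\Gamma.\tag{2}$$

Testing the eigenvalue equation against $|g|$ gives

$$\Big|\lambda\sum_xm_x\phi(x)|g(x)|\Big|=\Big|\sum_ew_e\nabla\phi(e)\,\nabla|g|(e)\Big|\le CZ.$$

Hence $\lambda|t||g|_1\le\lambda|u|_1+CZ$. By (2), $|M^{-1}Lu|_1\le3\lambda|u|_1+CZ$.

The semigroup $e^{-TM^{-1}L}$ contracts $|\cdot|_1$, so

$$|u|_1\le|e^{-TM^{-1}L}u|_1+T|M^{-1}Lu|_1.$$

Take $T=1/(6\lambda)$. Since $\lambda_{K+1}\ge\frac35\lambda\log^2n$, orthogonality bounds the first term on the right by $\sqrt{\Delta n}\,e^{-(\log n)^2/10}|u|_1\le|u|_1/4$. The second is at most $|u|_1/2+CZ/\lambda$. Therefore $\lambda|u|_1$, $\lambda|t||g|_1$ and $\lambda|\phi g|_1$ are all at most $CZ$.

Now send the current $w_e|\nabla\phi(e)|$ along each edge in the direction of decreasing $\phi$. This flow is acyclic and has divergence $\lambda M\phi$. It decomposes into weighted paths, with total weight $\lambda m_x\max(\phi(x),0)$ starting at $x$. Since $\phi$ strictly decreases along a path, each path has at most two edges in $F_t$. At any node of a path, $|g|$ is at most its starting value plus the sum of $|\nabla g|$ along the path. Summing over paths,

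$$\sum_{e\in F_t}w_e|\nabla\phi(e)||g(e^+)|\le2\lambda|\phi g|_1+2\sum_ew_e|\nabla\phi(e)\nabla g(e)|\le CZ.\qquad∎$$

### B.3 Anticoncentration

For an $\ell\times N$ matrix $J$, let $\operatorname{vol}J=\det(JJ^T)^{1/2}$. This is the product of the distances from each row to the span of the earlier rows.

**Lemma 3** (after Kane, 2012)**.** *Let $p:\mathbb R^N\to\mathbb R^\ell$ be a polynomial map of degree at most $D$, with Jacobian matrix $\partial p$. For a standard Gaussian vector $\xi$ and a Borel set $\mathcal B\subset\mathbb R^\ell$,*

$$\mathbb E\big[\operatorname{vol}(\partial p(\xi))\,\mathbf 1\{p(\xi)\in\mathcal B\}\big]\le(2\pi)^{-\ell/2}D^\ell\,|\mathcal B|.$$

**Proof.** Let $Y$ be a standard Gaussian $N\times(\ell+1)$ matrix, and put $F(v)=p(Yv)$ on the sphere $\mathbb S^\ell$. By Bézout's theorem, each value has at most $2D^\ell$ nondegenerate preimages. The area formula gives

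$$\int_{\mathbb S^\ell}|\det dF|\,\mathbf 1\{F\in\mathcal B\}\le2D^\ell|\mathcal B|.$$

For fixed $v$, the images under $Y$ of $v$ and of an orthonormal tangent frame are independent standard Gaussians. The expected integrand is therefore $\kappa_\ell$ times the expectation in the lemma. Here $\kappa_\ell=2^{\ell/2}\pi^{-1/2}\Gamma(\frac{\ell+1}2)$ is the mean absolute determinant of an $\ell\times\ell$ Gaussian matrix. Finally, $\kappa_\ell|\mathbb S^\ell|=2(2\pi)^{\ell/2}$. ∎

### B.4 No entry is superpolynomially small

Polynomial approximation cannot detect the order of exponentially small entries, and such entries occur in the Guattery–Miller graph. The next lemma excludes them. It uses no geometry.

**Lemma 4.** *With probability $1-O(1/n)$, $\min_x|\phi(x)|\ge n^{-C}$.*

**Proof.** Work on $\Omega$, and write $X\preccurlyeq Y$ for $X\le n^CY$. Each weight has density at most $\sqrt n$. Put $a(x)=|\phi(x)|+2^{-n}$ and $g_x=R\delta_x$.

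*Step 1: eigenvalue gaps.* Consider the pair $(L,M)$, and the $n$ Dirichlet pairs obtained by deleting one row and the matching column.

Each has simple spectrum almost surely. Indeed, choose positive weights that maximize the number of distinct eigenvalues. A multiple eigenvalue would split if we changed the weight of an edge on which one of its eigenvectors has nonzero increment. So the discriminant is a nonzero polynomial in $w$.

Suppose that consecutive eigenvalues $0<\alpha<\alpha'$ differ by at most $\varepsilon$. Since $\sum_ew_e\,\partial\alpha/\partial w_e=\alpha\succcurlyeq1$, some edge has $\partial\alpha/\partial w_e\succcurlyeq1$. By rank-one interlacing, $[\alpha,\alpha']$ contains an eigenvalue of the pair with $w_e$ reset to $1$. Condition on the other weights. The eigenvalues of the reset pair are then fixed, and $\alpha$ is monotone in $w_e$. Thus $w_e$ lies in a set of measure $\preccurlyeq\varepsilon$.

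A union bound shows that all gaps of all these pairs are $\succcurlyeq1$, with probability $1-O(1/n)$. In particular $\|R\|\preccurlyeq1$.

*Step 2: small quantities have small derivatives.* Let $F$ be $\phi(x)$, with a locally continuous choice of sign, or $\lambda_j-2\lambda$. Fix all weights but $w_e$. We have

$$\phi(x)^2=-\operatorname{adj}(L-zM)_{xx}\big/\partial_z\det(L-zM)\quad\text{at }z=\lambda.$$

So each nondegenerate solution of $F=y\ne0$ gives an isolated solution of a square system of at most three polynomial equations of degree $O(n)$. By Bézout's theorem there are $O(n^3)$ such solutions. By the area formula, the set $\{w_e:|F|\le\varepsilon,\ |F'|\ge N\varepsilon\}$ has measure $O(n^3/N)$.

Take $N$ to be a large power of $n$. Sum over $F$, over $e$, and over dyadic $\varepsilon\in[2^{-n},C]$. With probability $1-O(1/n)$, we always have $|\partial F/\partial w_e|\preccurlyeq|F|+2^{-n}$. By (1),

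$$|\nabla\phi(e)\nabla g_x(e)|\preccurlyeq a(x),\qquad \nabla\phi_j(e)^2\preccurlyeq\nabla\phi(e)^2+|\lambda_j-2\lambda|+2^{-n}.\tag{3}$$

The rest of the proof is deterministic.

*Step 3: a product bound.* We claim that

$$a(y)\,|R(x,z)|\preccurlyeq a(x)^{1/2}\qquad\text{if }z=y\text{ or }z\text{ is adjacent to }y.\tag{4}$$

Put $\varepsilon=a(x)$ and expand $u=\phi g_x=\sum_jc_j\phi_j$. Equation (2) with $t=0$, together with (1) and (3), gives $\|(L-2\lambda M)u\|\preccurlyeq\varepsilon$. Thus $|c_j||\lambda_j-2\lambda|\preccurlyeq\varepsilon$. Also $|c_j|\preccurlyeq1$. The second bound in (3) now gives $|\nabla u(e)|\preccurlyeq|\nabla\phi(e)|+\sqrt\varepsilon$.

For $e\ni y$, set $X=|\phi(y)\nabla g_x(e)|$. The product rule gives $X\preccurlyeq|\nabla\phi(e)|+\sqrt\varepsilon$, and (3) gives $X|\nabla\phi(e)|\preccurlyeq\varepsilon$. Hence $X^2\preccurlyeq\varepsilon+X\sqrt\varepsilon$, so $X\preccurlyeq\sqrt\varepsilon$. Multiplying the last equation of (1), evaluated at $y$, by $\phi(y)$ then yields $|\phi(y)g_x(y)|\preccurlyeq\sqrt\varepsilon$. These two bounds imply (4).

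*Step 4: adjacent nodes.* Summing the last equation of (1) gives $\sum_ym_yg_x(y)=-1/\lambda$. So both $g_x$ and its negative part have norm $\succcurlyeq1$.

Let $\eta=|\phi(x)|+|g_x(x)|$. The restrictions of $\phi$ and $g_x$ to $V\setminus\{x\}$ are $M$-orthogonal up to an error $\preccurlyeq\eta$. They also solve the Dirichlet eigenvalue equation at $\lambda$ up to an error $\preccurlyeq\eta$. If $\eta$ were smaller than a sufficiently large negative power of $n$, two Dirichlet eigenvalues would violate Step 1. Hence $\eta\succcurlyeq1$. Taking $z=x$ in (4), we obtain

$$a(y)\preccurlyeq a(y)\eta\preccurlyeq a(x)^{1/2}\qquad\text{for all }xy\in E.\tag{5}$$

*Step 5: too many scales give too many low eigenvalues.* Let $\delta=n^{-C_0}$ with $C_0$ large, and let $\vartheta_i=\delta^{24^i}$. Suppose that $\min a\le\vartheta_k$. Follow a path from a maximizer of $a$ to a minimizer. For $0\le i\le k$, let $x_i$ be its first node with $a(x_i)\le\vartheta_i$. By (5), $a(x_i)\ge\vartheta_i^3$. Thus $a(x_j)\le a(x_i)^8$ for $j>i$.

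Let $i<j$, and let $y,z$ be equal or adjacent. By (4) and the symmetry of $R$,

$$R(x_i,y)^2\,|R(x_j,z)|\preccurlyeq\frac{a(y)}{a(x_i)^2}\cdot\frac{a(x_j)^{1/2}}{a(y)}\le\delta^2.$$

Since $\|R\|\preccurlyeq1$, it follows that $|g_{x_i}(y)g_{x_j}(z)|\preccurlyeq\delta$. Put $v_i=\max(-g_{x_i},0)$. For $i\ne j$, both $|v_i^TMv_j|$ and $|v_i^TL_\lambda v_j|$ are then $\preccurlyeq\delta$. The off-diagonal entries of $L_\lambda$ are nonpositive, so

$$v_i^TL_\lambda v_i\le-v_i^TL_\lambda g_{x_i}=-v_i(x_i)+\phi(x_i)\,v_i^TM\phi\preccurlyeq\delta.$$

Also $\|v_i\|\succcurlyeq1$. Hence the $v_i$ span a space of dimension $k+1$ on which $v^TL_\lambda v\preccurlyeq\delta\,v^TMv$. By min–max, $\lambda_{k+1}-\lambda\preccurlyeq\delta$, with an exponent independent of $C_0$. For large $C_0$ this contradicts Step 1. Therefore $\min|\phi|\ge\vartheta_k-2^{-n}$. ∎

## C Proofs on meshes

### C.1 Separating the low eigenvalues

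Let $L_0$ be the unperturbed Laplacian. Let $\Pi$ be the $M$-orthogonal projection onto its first $K$ eigenvectors, and put $P=4\mu M\Pi$. This matrix is deterministic, symmetric and of rank $K$. For $z\in[0,5\mu/4]$ and $f\in\operatorname{range}P$, define

$$A(\xi,z)=L-zM+P,\qquad \Phi(\xi;z,f)=A(\xi,z)^{-1}f.$$

In the unperturbed eigenbasis we see that $A(0,z)\succeq\frac34(L_0+\mu M)$. Consequently, on $\Omega$,

$$\pm\big(A(\xi,z)-A(0,z)\big)\preceq\tfrac14L_0\preceq\tfrac13A(0,z).\tag{6}$$

The eigenvector satisfies $\phi=\Phi(\xi;\lambda,P\phi)$. Let $J$ be the Jacobian of $\Phi$ in $\xi$ at this point, with $z$ and $f$ held fixed. Write $A=A(\xi,\lambda)$. For $b\in\mathbb R^V$,

$$(J^Tb)_e=-\sigma\nabla\phi(e)\nabla g(e),\qquad g=A^{-1}b.\tag{7}$$

### C.2 A large cut is sensitive in many directions

Fix $t$. For each node $x$ of the form $e^+$ with $e\in F_t$, put

$$\gamma_x=\lambda|t|+\sum_{e\in F_t:\ e^+=x}|\nabla\phi(e)|.$$

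Then $|\phi(x)-t|\le\gamma_x$.

**Lemma 5.** *Assume $\Omega$. Let $S$ consist of $s$ such nodes, all with $\gamma/2<\gamma_x\le\gamma$. Let $\ell\ge K$ and $s\ge Cn(\ell/n)^{2/d}$. For every $S'\subset S$ with $|S'|\ge s/2$, the rows of $J$ indexed by $S'$ have at least $2\ell$ singular values of size at least*

$$\tau=c\,\sigma\gamma\,(s/n)^{3/2}(n/\ell)^{2/d}.$$

**Proof.** Fix a subspace $\mathcal H\subset\mathbb R^{S'}$ of codimension at most $2\ell$. By min–max, it suffices to find a nonzero $b\in\mathcal H$ with $\|J^Tb\|\ge\tau\|b\|$. We extend vectors on $S'$ by zero.

Let $B$ be the principal submatrix of $A^{-1}$ on $S'$. The Schur complement formula says that

$$v^TB^{-1}v=\min\{\psi^TA\psi:\ \psi|_{S'}=v\}.$$

Put $\theta=c_0(s/n)(n/\ell)^{2/d}$, where $c_0$ is a small constant. Apply Lemma 1 to $S'$ with $r=8\ell$. For $a\in[-1,1]^{8\ell}$, define

$$v=\sum_ia_i\psi_i|_{S'},\qquad b=(B+\theta I)^{-1}v,\qquad g=A^{-1}b.$$

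Require that $b\in\mathcal H$, that $Pg=0$, and that $(\phi-t)g$ be $M$-orthogonal to $\phi_1,\dots,\phi_K$. These are at most $4\ell$ homogeneous linear conditions on $a$. Choose a vertex of the resulting polytope. At least $4\ell$ of its coordinates are $\pm1$. Hence $|v|\le1$ everywhere, and $|v|=1$ on at least $c_1s$ nodes.

Since $A\preceq L+4\mu M$, Lemma 1 gives $v^TB^{-1}v\le C\ell^{2/d}n^{1-2/d}$. Moreover $v-g|_{S'}=\theta b$. For small $c_0$,

$$\|\theta b\|^2=\theta^2v^T(B+\theta I)^{-2}v\le\theta\,v^TB^{-1}v\le c_1s/8.$$

Thus $|g|\ge1/2$ on at least $c_1s/2$ nodes of $S'$. Also $\|b\|\le\sqrt s/\theta$ and $|b|_1\le Cs/\theta$.

Because $Pg=0$, we have $L_\lambda g=b$. Lemma 2 now gives

$$\frac{c_1\gamma s}8\le\sum_{x\in S'}\gamma_x|g(x)|\le C\sum_e|\nabla\phi(e)\nabla g(e)|+\frac{C\gamma s}\theta.$$

The hypothesis on $s$ makes $\theta$ large enough to absorb the last term. By (7) and Cauchy–Schwarz,

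$$\|J^Tb\|\ge c\sigma\gamma s/\sqrt n\ge c\sigma\gamma\theta\sqrt{s/n}\,\|b\|\ge\tau\|b\|.\qquad∎$$

### C.3 Proof of Theorem 1

The bound on $K$ is in Lemma 1. Let $\Omega'$ be the intersection of $\Omega$ with the event of Lemma 4. Since $|\phi(x)|\le(1+1/\lambda)\gamma_x$, every $\gamma_x$ lies in $[n^{-C},C]$ on $\Omega'$. Whenever Lemma 5 applies we also have $\tau\ge c\sigma\gamma/\sqrt n\ge n^{-C}$.

**A finite family of polynomials.** Choose a net of precision $n^{-C_1}$ for

$$z\in[0,5\mu/4],\qquad f\in\operatorname{range}P\text{ with }\|f\|\le C,\qquad t\in[-1,1].$$

Include a choice of a power of two $\gamma\in[n^{-C},C]$. There are at most $n^{C_2K}$ choices in total, all deterministic.

For each choice, let $p(\xi)\in\mathbb R^V$ be the Neumann series for $\Phi(\xi;z,f)$ about $\xi=0$, truncated at degree $D=\lceil C_3\log n\rceil$. By (6), the errors in the value and the Jacobian are at most $n^CD3^{-D}$ on $\Omega$. Also, $\Phi$ and its Jacobian are $n^C$-Lipschitz in $(z,f)$ there. For large $C_1$ and $C_3$, a nearest net point, with threshold $t'$, therefore satisfies

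$$\|p(\xi)-\phi\|_\infty+|t'-t|\le\gamma,\qquad\|\partial p(\xi)-J\|\le\tau/2.\tag{8}$$

Set

$$\ell=\lceil(C_2+1)K\log n\rceil,\qquad s=\Big\lceil C_4\sqrt{D/\sigma}\;n\,(\ell/n)^{\frac1d-\frac14}\Big\rceil.$$

It suffices to prove $W_k\le Cs\log n$. We may assume $s\le n$. Then $\ell\le n$, and the size hypothesis of Lemma 5 holds.

Suppose that $\Omega'$ holds and that some $F_t$ has more than $Cs\log n$ edges. The degrees are bounded and the $\gamma_x$ occupy $O(\log n)$ dyadic intervals. So there are $S$ and $\gamma$ as in Lemma 5. Choose a net point satisfying (8).

**Many tuples have large volume.** Put $\rho=\frac\tau2\sqrt{\ell/s}$. We claim that fewer than $s/2$ of the rows of $\partial p$ indexed by $S$ lie at distance less than $\rho$ from any given subspace of dimension at most $\ell$.

Otherwise those rows form a matrix at Frobenius distance less than $\rho\sqrt s=\frac\tau2\sqrt\ell$ from a matrix of rank at most $\ell$. By Lemma 5 and (8), they have $2\ell$ singular values of size at least $\tau/2$. This contradicts the Eckart–Young theorem.

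Choosing rows one at a time, we obtain at least $(s/2)^\ell$ ordered $\ell$-tuples from $S$ with volume at least $\rho^\ell$. Hence the variable

$$N=\sum_{x_1,\dots,x_\ell\in V}\operatorname{vol}\big(\partial(p_{x_1},\dots,p_{x_\ell})\big)\prod_{i=1}^\ell\mathbf 1\{|p_{x_i}-t'|\le2\gamma\}$$

is at least $(s\rho/2)^\ell$.

**The union bound.** For a fixed net point, Lemma 3 gives $\mathbb EN\le(4\gamma Dn)^\ell$. By Markov's inequality,

$$\mathbb P\big(N\ge(s\rho/2)^\ell\big)\le\Big(\frac{8\gamma Dn}{s\rho}\Big)^\ell\le\Big(\frac{CD}{\sigma}\Big(\frac ns\Big)^2\Big(\frac\ell n\Big)^{\frac2d-\frac12}\Big)^\ell\le e^{-\ell}$$

when $C_4$ is large. The sum over the net is at most $n^{C_2K}e^{-\ell}\le1/n$. Since $\mathbb P(\Omega')=1-O(1/n)$, the theorem follows. ∎

### C.4 Proof of Corollary 1

If the $r$-hop neighbourhood of a retained node leaves the crop, then the node is within distance $r-1$ of the inner endpoint of a boundary edge. There are at most $\Delta^r(2W_2+2W_3)$ such nodes. Apply the first bound of Theorem 1, and its bound on $K$, with $k=2,3$. The state of a node after $r$ rounds depends only on its $r$-hop neighbourhood and the features there. ∎

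## D Proofs of the lower bounds

Here $M=I$ and $k=2$. Put $\mathcal L=\log q$, and write $X\lesssim Y$ for $X\le\mathcal L^CY$. A power of two $Q\in[4,q/2]$ is chosen last, and no constant depends on $Q$ or $\sigma$. Write $\mathcal E(f)=\sum_e\nabla f(e)^2$.

### D.1 The graphs

Take a top and a bottom cylinder, each a copy of the grid $\mathbb Z_q^{d-1}\times[H]$. Here $H=q\lceil\mathcal L^{C_0}\rceil$ and $C_0$ is a large constant. Join their inner faces by a mirror-symmetric core.

**The core for $d=2$.** Each node of an inner face is the root of a complete binary tree with $q/Q$ leaves. Join each leaf to its mirror image by a path with $2Q$ edges. The graph is planar. Let $V_+$ be the set of top leaves.

**The core for $d=3,4$.** A *block of side $s$* is a copy of $\mathbb Z_s^{d-1}\times[s]$. Regard the last $q$ layers of each cylinder as a block of side $q$. Starting from these, give each block of side $s>4$ exactly $2^d$ children of side $s/2$. Join node $u$ of its last face to node $u\bmod s/2$ of the first face of each child. Match the last faces of the blocks of side $4$ to their mirror images. Each generation in each half has $q^d$ nodes. Let $V_+$ be the union of the first faces of the top blocks of side $Q$.

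In both cases, let $V_-$ be the mirror image of $V_+$. Group the nodes into layers by signed distance from the mirror. We use three properties.

- **(G1)** The automorphisms that preserve each layer are transitive on each layer. Use torus translations and permutations of siblings, simultaneously in both halves.
- **(G2)** Every cut separating $V_+$ from $V_-$ has at least $q^d/Q$ edges. Indeed, consecutive layers between them are joined by at least that many edges. By (G1), spreading a unit current evenly over each such edge set defines a flow.
- **(G3)** Some function equal to $\pm1$ on and beyond $V_\pm$ has energy at most $Cq^d/Q^2$. Interpolate linearly to zero across the next $Q$ layers.

### D.2 The graphs are meshes

Only $d=3,4$ needs proof. On $\mathbb T=(\mathbb R/\mathbb Z)^{d-1}$, define the folding map

$$\pi(y)=(\operatorname{dist}(y_1,\mathbb Z),\dots,\operatorname{dist}(y_{d-1},\mathbb Z),1)\in\mathbb R^d.$$

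Let $r=2^{-d}$, and let $S_b(z)=r(z+be_1)$ for integers $0\le b<2^d$. Choose maps $\Psi_b:\mathbb T\times[0,1]\to\mathbb R^{d-1}\times[r/2,2]$, affine and injective on each simplex of a finite triangulation, with

$$\Psi_b(y,0)=\pi(y),\qquad\Psi_b(y,1)=S_b\pi(2y).$$

To construct them, triangulate so that the boundary maps are affine on simplices and each simplex meets the boundary in at most a single face. Then send the interior vertices to generic points near $e_d$.

Place node $(u,j)$ of the block with side $s$ and address $b_1\dots b_i$ at

$$S_{b_1}\cdots S_{b_{i-1}}\Psi_{b_i}(u/s,j/s),$$

with radius $r^i/s$. Place the cylinder node $(u,j)$, counted from the inner face, at $\pi(2u/q)+(j/q)e_d$, with radius $1/q$. Give mirror images the same ball.

Adjacent nodes have comparable radii and lie within a bounded number of radii of each other. Within a block the overlap is bounded, because $\Psi_b$ is bi-Lipschitz on each simplex. Generation $i$ lies at heights comparable to $r^i$. Its sibling groups have diameter $O(r^i)$ and are translates by distinct multiples of $r^{i-1}e_1$. So the total overlap is bounded.

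### D.3 The spectrum

Let $U$ be the core together with the last $q$ layers of each cylinder. Then $|U|\lesssim q^d$. We claim that $G[U]$ has spectral gap $\gtrsim q^{-2}$. Both exponents are independent of $C_0$.

For $d=2$, the set $U$ splits into $q$ connected vertical columns. Each has $O(q)$ nodes, of which $q$ lie in the top cylinder. On a column, the squared oscillation of $f$ is at most $Cq$ times its energy there. Combining this with the Poincaré inequality on the top copy of $\mathbb Z_q\times[q]$ proves the claim.

For $d=3,4$, put $d'=d/(d-1)$, and let $f_B$ be the mean of $f$ on a block $B$. If $B$ has side $s$ and parent $B^*$, then

$$\|f-f_B\|_{\ell^{d'}(B)}+s^{d-1}|f_B-f_{B^*}|\le C\|\nabla f\|_{\ell^1(B\cup B^*)}.$$

The first term is bounded by the Sobolev inequality of the grid. The second is bounded by averaging along vertical lines and over the joining edges. The subtree rooted at $B$ has at most $Cs^d\mathcal L$ nodes. Telescope the means along the tree, use the triangle inequality, and compare the two halves across their matching of $q^d/4$ edges. This gives

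$$\min_{c\in\mathbb R}\|f-c\|_{d'}\lesssim\|\nabla f\|_1\tag{9}$$

on $U$, and Cheeger's inequality proves the claim. The rest of each cylinder is a chain of $\lesssim1$ blocks, so (9) also holds on $G$.

Now let $\mathcal C$ be the union of the cylinders, and let $B_0$ be the last block of the top one. The claim gives $\sum_Uf^2\lesssim q^2\mathcal E(f)+\sum_{B_0}f^2$. Estimating along vertical lines gives $\sum_{B_0}f^2\le C(q/H)(\sum_{\mathcal C}f^2+H^2\mathcal E(f))$. For large $C_0$, therefore,

$$\sum_Uf^2\le o(1)\Big(\sum_{\mathcal C}f^2+H^2\mathcal E(f)\Big),\qquad |U|=o(n).$$

Each cylinder has spectral gap $(1+o(1))\Lambda$, where $\Lambda=\pi^2/H^2$. Hence

$$\mathcal E(f)\ge(1-o(1))\Lambda\|f\|^2\quad\text{if $f$ has mean zero on each cylinder.}\tag{10}$$

Let $\psi$ be the odd function that vanishes on the core and is a quarter sine wave along each cylinder. It shows that $\mu_2\le(1+o(1))\Lambda/4$, while (10) gives $\mu_3\ge(1-o(1))\Lambda$. Thus, for all weights in $[3/4,5/4]$,

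$$\lambda_3\ge2\lambda.\tag{11}$$

The set $U$ overlaps each cylinder in $\gtrsim n$ nodes, so the three Poincaré inequalities also give $\lambda\gtrsim q^{-2}$. Partition $V$ into $U$ and the remaining cylinder blocks. There are $\lesssim1$ pieces, each with gap larger than $\mu_2\log^2n$. Hence $K\lesssim1$.

Let $h_0$ equal $1$ on the top cylinder, $-1$ on the bottom cylinder, and $0$ elsewhere. If $|\langle\phi,h_0\rangle|=o(\sqrt n)$, we could subtract from $\phi$ a constant and an $o(n^{-1/2})$ multiple of $\psi$ to contradict (10). So we may fix the sign of $\phi$ by

$$\langle\phi,h_0\rangle\ge c\sqrt n.\tag{12}$$

### D.4 A resolvent estimate

For $d=3,4$, let $s(x)$ be the side of the block containing $x$, with $s(x)=q$ on the cylinders. Let $s(e)$ be the larger value at the endpoints of $e$. For $d=2$, put $s(e)=q$ for all edges. Define

$$\kappa=\sqrt n\,q^{-2-d},\qquad \omega(e)=\kappa\big(s(e)+q^{2-d/2}\big),\qquad\omega_*=\kappa\big(Q+q^{2-d/2}\big).$$

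**Lemma 6.** *For all weights in $[3/4,5/4]$, all edges $e$ and all $x\in V_\pm$,*

$$\|\omega\,\nabla R\chi_e\|_2\lesssim\omega(e),\qquad\|\omega\,\nabla R\delta_x\|_2\lesssim\omega_*.$$

**Proof.** For $d=2$, the weight $\omega$ is constant and comparable to $\omega_*$. By (11), $\mathcal E(Rb)\le Cb^TL^+b$, where $L^+$ is the pseudoinverse. This is $O(1)$ for $b=\chi_e$. A leaf $x$ is at distance $O(\mathcal L)$ from a cylinder, within which all effective resistances are $\lesssim1$. Since $n\lambda\gtrsim1$, the mean of any $f$ on that cylinder differs from its global mean $\bar f$ by $\lesssim\mathcal E(f)^{1/2}$. Thus $|f(x)-\bar f|^2\lesssim\mathcal E(f)$, which says that $L^+(x,x)\lesssim1$.

For $d=3,4$, let $x$ be any node. We use two standard heat kernel bounds for bounded degrees and weights. First, a Sobolev inequality (9) with constant $C_S$ implies $e^{-tL}(x,x)-1/n\le C(C_S^2/t)^{d/2}$ (Saloff-Coste, 1997). Second, the Carne–Varopoulos bound (Carne, 1985) implies $e^{-tL}(x,y)\le Ce^{-c\rho^2/(t+\rho)}$ when $x$ and $y$ are at distance $\rho\ge1$.

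For $0\le T\le1/\lambda$, the spectral expansion and (11) give

$$\mathcal E\Big(R\delta_x-\int_0^Te^{-t(L-\lambda)}\delta_x\,dt\Big)\le C\sum_{j\ge2}\frac{\phi_j(x)^2e^{-2T\lambda_j}}{\lambda_j}=C\int_{2T}^\infty\Big(e^{-tL}(x,x)-\frac1n\Big)dt\lesssim(1+T)^{1-d/2}.$$

Taking $T=0$ gives $\mathcal E(R\delta_x)\lesssim1$. For $\mathcal L^4\le\rho\le q$, take $T=\rho^2/\mathcal L^3$. The subtracted integral is then superpolynomially small at distance at least $\rho$ from $x$. So the energy of $R\delta_x$ at distance at least $\rho$ is $\lesssim\rho^{2-d}$. For $1\le\rho<\mathcal L^4$, the same bound follows from the case $T=0$.

An edge $e'$ with $s(e')=s\ge8s(x)$ is at distance at least $s/4$ from $x$. For each such $s$, these edges contribute $\lesssim s^{4-d}\le q^{4-d}$ to $\sum_{e'}s(e')^2\nabla R\delta_x(e')^2$. There are $O(\mathcal L)$ values of $s$, and the remaining edges contribute $\lesssim s(x)^2$. Hence

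$$\|\omega\nabla R\delta_x\|_2\lesssim\kappa\big(s(x)+q^{2-d/2}\big).$$

Both assertions follow. ∎

### D.5 Concentration of the Fiedler vector

Clip the weights to $[3/4,5/4]$. This changes nothing on $\Omega$. By (11) and (12), $\phi$ is now a Lipschitz function of $\xi$. By (G1) and mirror symmetry, $\mathbb E\phi$ is constant on layers and odd under the mirror. Let its values on $V_\pm$ be $\pm\alpha$.

Let $p=\lceil\log n\rceil$. The Gaussian Poincaré inequality (Pisier, 1986) states that every Lipschitz $F$ satisfies

$$\|F-\mathbb EF\|_{L^p}\le C\sqrt p\,\big\|\,|\partial_\xi F|\,\big\|_{L^p}.$$

Put $Y=\max_e|\nabla\phi(e)|/\omega(e)$. By (1) and Lemma 6,

$$\|\nabla\phi(e)-\mathbb E\nabla\phi(e)\|_{L^p}\lesssim\sigma\omega(e)\|Y\|_{L^p}.\tag{13}$$

The mean increment vanishes within a layer. Consider the $N$ edges between two consecutive layers, oriented consistently. They have a common mean increment and a common value of $\omega$, and $N\ge cq^d/s(e)$. Summing the eigenvalue equation over one side gives

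$$\Big|\sum_ew_e\nabla\phi(e)\Big|\le\lambda\sqrt n\le C\kappa q^d.$$

Take expectations, use $\mathbb Ew_e=1$, and bound the covariances by (13). This yields $|\mathbb E\nabla\phi(e)|\lesssim\omega(e)(1+\sigma\|Y\|_{L^p})$.

Since $|E|^{1/p}=O(1)$, we conclude that $\|Y\|_{L^p}\lesssim1+\sigma\|Y\|_{L^p}$. The variable $Y$ is bounded, so the hypothesis on $\sigma$ gives $\|Y\|_{L^p}\lesssim1$.

Apply the Poincaré inequality again to $\phi(x)$, followed by Markov's inequality and a union bound. With probability $1-O(1/n)$,

$$|\phi(x)\mp\alpha|\le X\quad\text{for all }x\in V_\pm,\qquad\text{where }X\lesssim\sigma\omega_*.\tag{14}$$

### D.6 Proof of Theorem 2

Let $h$ equal $\pm1$ on and beyond $V_\pm$, and let it be $L$-harmonic in between. By the maximum principle, $|h|\le1$, and $Lh$ is supported on $V_+\cup V_-$ with the same sign as $h$. By (G3) and the Dirichlet principle,

$$\|Lh\|_1=h^TLh\le Cq^d/Q^2.$$

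Since $|U|=o(n)$, equation (12) gives $\langle\phi,Lh\rangle=\lambda\langle\phi,h\rangle\ge c\lambda\sqrt n\gtrsim\kappa q^d$. Together with (14), this shows that

$$|\alpha|+X\gtrsim\kappa Q^2,\qquad\text{whereas}\qquad X\lesssim\sigma\kappa\big(Q+q^{2-d/2}\big).$$

Choose $Q^2$ within a factor of four of $\mathcal L^{C'}(1+\sigma q^{2-d/2})$, with $C'$ large. Then $X\le|\alpha|/10$, so the sign cut separates $V_+$ from $V_-$. By (G2), its size is at least

$$q^d/Q\gtrsim\min\{n,\ \sigma^{-1/2}n^{\frac54-\frac1d}\}.$$

**The median cut for $d=2$.** Changing the sign of $\phi$ if necessary, assume $\alpha>0$. By Fiedler's (1975) theorem, the sets $\{\phi\ge0\}$ and $\{\phi\le0\}$ induce connected subgraphs. So $\phi$ is positive on and above $V_+$, and negative on and below $V_-$.

We have $\lambda Q^2=o(1)$, and with probability $1-O(1/n)$ all weights are $1+o(1)$. On each path of the core, the eigenvalue equation then puts $\phi$ within $X+o(\alpha)$ of the linear interpolation from $\alpha$ to $-\alpha$. Thus $\phi<\alpha/2$ on and below the mirror, and $\phi>-\alpha/2$ on and above it. Each of these sets contains more than half of the nodes. The median therefore lies in $(-\alpha/2,\alpha/2)$, and the median cut also separates $V_+$ from $V_-$. ∎
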